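# Representing Domain Relations with Multi-Head Cosine Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting on an unseen domain is easier when we know which training domains resemble it. The D³G method of Yao et al. (2024) learns such relations by mapping each domain to a vector in $\mathbb R^p$ and averaging $R$ coordinate-weighted cosine similarities. We ask which relations this layer can express, and how far heads can substitute for dimension. With one head, expressing all relations among $N$ domains requires $p\ge N-1$. We prove that with many heads the required dimension lies between $\sqrt{N-1}$ and $(2+o(1))\sqrt N$. We also determine the whole trade-off up to constants: the layer expresses every relation matrix exactly, up to the scale that D³G normalizes away, if and only if $p\gtrsim\sqrt N$ and $p(N+R)\gtrsim N^2$. Matching bounds for the smallest neighborhood that the layer can select, and for the number of domains that it can distinguish, show the same quadratic gain.

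## 1 Introduction

Models are often deployed on domains that supplied no training data, such as a new protein or a new region. D³G (Yao et al., 2024) trains one predictor per training domain and combines the predictors according to how strongly each training domain is related to the test domain. Its theory assumes that an accurate, local relation is available. Its implementation learns part of the relation from meta-data, with a multi-head cosine layer taken from Chen et al. (2020). This raises the question of which relations that layer is able to produce.

For one head the answer is classical. The output is a Gram matrix of rank at most $p$, so there are at most $p$ mutually unrelated domains. With $R$ heads the rank bound becomes $pR$, which gives no restriction once $R$ is large. Yet the heads are tightly coupled. They read the same $p$ numbers from each domain and can only rescale them. Without the normalization in the cosine, their average would again have rank at most $p$. Rank arguments therefore leave every possibility open, from heads being useless to a constant dimension being enough.

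We show that heads square the capacity of the layer. Normalization allows a head to send different domains to different coordinates, and shifting this assignment from head to head makes about $p^2/4$ domains mutually unrelated. The remaining freedom suffices to set every pairwise relation separately. On the other hand, a head cannot change the relative signs of two domains in a coordinate, and this limits the capacity to $p^2$.

Our analysis determines, up to absolute constants, all pairs $(p,R)$ for which the layer is universal. It also quantifies when the locality assumed in the theory of D³G can be met. To our knowledge, no bound beyond the rank bound was previously known for this layer.

## 2 Preliminaries

**The Relation Layer.** There are $N\ge2$ domains, counting both training and test domains. Domain $i$ has a representation $x_i\in\mathbb R^p$. In D³G it is computed from meta-data by a two-layer network. A wide enough network interpolates any values on distinct inputs, so we treat the $x_i$ as free. A *head* is a vector $w_r\in\mathbb R^p$ with $w_r\odot x_i\ne0$ for all $i$, where $\odot$ is the coordinatewise product. The layer outputs

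$$
a_{ij}=\frac1R\sum_{r=1}^R\langle u_{ir},u_{jr}\rangle,\qquad u_{ir}=\frac{w_r\odot x_i}{\|w_r\odot x_i\|_2}. \tag{1}
$$

Only the squares of the weights affect (1), so we assume $w_r\ge0$. Throughout, "head" refers to these similarity heads and not to the per-domain predictors.

**Realization and Universality.** Both the inference rule and the consistency loss of D³G use relations between distinct domains, divided by a sum of such relations. When only learned relations are used, the diagonal and the overall scale of (1) have no effect. We say that a layer *realizes* a real symmetric matrix $A$ with *contrast* $\varepsilon>0$ if

$$
a_{ij}=\varepsilon A_{ij}\qquad\text{for all } i\ne j .
$$

The pair $(p,R)$ is *$N$-universal* if every symmetric $N\times N$ matrix is realized by a layer of dimension $p$ with at most $R$ heads. We write $[N]=\{1,\dots,N\}$ and $D=\binom N2$, and identify the off-diagonal part of a symmetric matrix with a vector in $\mathbb R^D$.

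## 3 Leveraging Heads for Compact Domain Representations

Since the scale is free, universality follows if the outputs of the layer cover a neighborhood of $0\in\mathbb R^D$. This section explains informally how to reach $0$ and how to move away from it in every direction.

### 3.1 Building Unrelated Domains

**An Illustrative Example.** Take four domains in $\mathbb R^3$ and two heads:

$$
x_{1},x_2=(1,\pm\eta,0),\qquad x_{3},x_4=(0,\eta,\pm1),\qquad w_1=(1,1,0),\qquad w_2=(0,1,1).
$$

For small $\eta>0$, the first head sends the domains close to $e_1,e_1,e_2,e_2$. The second sends them close to $e_2,-e_2,e_3,-e_3$. A direct calculation gives $|a_{ij}|\le\eta$ for all $i\neq j$. With one head, some pair among four vectors in $\mathbb R^3$ has absolute cosine at least $1/3$ (Welch, 1974).

**The General Pattern.** Split the domains into $m$ consecutive blocks of size $q$. With suitable coordinate magnitudes, a head can approximate any nondecreasing assignment of domains to coordinates. Let head $b\in\{0,\dots,q-1\}$ send block $c$ to coordinate $c+b$. Different blocks never share a coordinate. Domains in one block visit the same $q$ coordinates, and they are orthogonal on average if their signs are rows of a Hadamard matrix. Thus $m+q-1$ coordinates hold $mq$ nearly unrelated domains.

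### 3.2 Adjusting Individual Relations

A domain keeps a very small component on the coordinates assigned to later blocks, and a head can scale each of these components. One head therefore provides up to $m-1$ useful parameters. By inserting one extra step into each assignment, we make the map from these parameters to the relations triangular. This gives the optimal number of heads, but the contrast is extremely small.

A second construction merges a whole interval of domains onto one coordinate and keeps the other domains unrelated. Inclusion–exclusion over intervals then isolates one pair. This uses more heads, but has polynomial contrast and needs only $(2+o(1))\sqrt N$ coordinates. In both constructions, a fixed-point argument turns the approximation into an exact identity.

## 4 Theoretical Analysis

We first characterize universality.

**Theorem 4.1.** *If $(p,R)$ is $N$-universal, then*

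$$
p\ge\sqrt{N-1}\qquad\text{and}\qquad p(N+R)\ge\tbinom N2-1 .
$$

*Both conditions are necessary even if only nonnegative matrices, with a positive off-diagonal entry in every row, must be realized. Conversely, $(p,R)$ is $N$-universal whenever*

$$
p\ge20\sqrt N\qquad\text{and}\qquad p(N+R)\ge81N^2 .
$$

The quantity $p(N+R)$ is the number of entries in the representations and heads. Above dimension $20\sqrt N$, the layer is universal once this number is a large enough constant multiple of the number of relations. For example, order $N^{3/2}$ heads are necessary and sufficient at $p=\lceil20\sqrt N\rceil$ as $N\to\infty$. Below dimension $\sqrt{N-1}$, no number of heads suffices. The proof is in Appendix A.2.

With more heads, the dimension can be brought within a factor $2+o(1)$ of the lower bound.

**Theorem 4.2.** *There are fixed representations $x_1,\dots,x_N$ of dimension $(2+o(1))\sqrt N$ such that every symmetric matrix with entries in $[-1,1]$ is realized, with contrast $1/(4N^4)$, by some choice of $O(N^9)$ heads.*

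Some polynomial loss of contrast is unavoidable in any dimension. The matrix (1) is positive semidefinite, so the all-$(-1)$ matrix cannot be realized with contrast above $1/(N-1)$. The proof is in Appendix A.3.

The dimension lower bound does not depend on exact zeros. It also applies when the relations merely concentrate on a few neighbors.

**Theorem 4.3.** *Let $\kappa=p\min\{p,R\}$, and consider layers of dimension $p$ with at most $R$ heads.*

*(a) Let $\Delta\ge1$. If, for every $i$, some set of at most $\Delta$ other domains carries at least half of $\sum_{j\ne i}|a_{ij}|$, then $\Delta\ge N/(3\kappa)$.*

*(b) For every $\eta>0$ and every partition of the domains into at most $\kappa/8$ cells, some layer has $a_{ij}=1$ within cells and $|a_{ij}|\le\eta$ between cells.*

The analysis of Yao et al. places domains uniformly in a cube $[0,1]^d$ and assumes that each is related only to those within distance $B$. For large $N$ there are of order $NB^d$ such domains. By (a), the layer can put even half of its absolute weight on them only if $B\gtrsim_d\kappa^{-1/d}$. By (b), a grid attains this order. The finest available bandwidth is thus of order $p^{-1/d}$ with one head and $p^{-2/d}$ with $p$ or more heads. The proof is in Appendix A.4.

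Finally, one might expect the layer to behave like a cosine in dimension $p^2$, and so to distinguish $\exp(\Theta(p^2))$ domains at a constant margin. It does not.

**Theorem 4.4.** *Let $p\ge2$ and $0<\delta\le1/2$. Let $P(p,\delta)$ be the largest number of domains for which some layer of dimension $p$, with any number of heads, has $a_{ij}\le1-\delta$ for all $i\ne j$. Then*

$$
\Big(\frac1{16\delta}\Big)^{p-1}\le P(p,\delta)\le6\Big(\frac{41}{\delta}\Big)^{p-1}.
$$

For one head, the usual packing bounds for spherical caps give $(\Theta(1)/\delta)^{(p-1)/2}$. Up to the constant in the base, heads again square the number of domains. The proof is in Appendix A.5.

## 5 Related Work

We discuss three groups of earlier work: learned similarities, dimension bounds, and the sources of our tools.

**Learned Similarities.** Coordinate-weighted cosines appear in the multi-perspective matching of Wang et al. (2017). Chen et al. (2020) average them to learn graphs, and Yao et al. (2024) apply this average to domains. Steck et al. (2024) observe that rescaling coordinates can change cosine similarities drastically. Ding and Zhai (2025) establish universality of mixtures of inner products whose mixing weights depend on the pair being compared. In (1) the mixing weights are constant and all heads share one representation.

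**Dimension Bounds.** For a single inner product, zero patterns are the subject of orthonormal representations (Lovász, 1979). Linear dimension is needed even to reproduce all sign patterns (Alon et al., 1985) or all orderings of distances (Bilu and Linial, 2005). Weller et al. (2025) apply such bounds to retrieval. Theorem 4.2 shows that (1) reproduces all these patterns in dimension $O(\sqrt N)$. The roles of rank and head count have also been studied for attention (Bhojanapalli et al., 2020; Amsel et al., 2024; Rajaraman et al., 2026). There each head has its own linear maps, and the results do not cover (1).

**Tools.** The shifts and sign patterns of Section 3.1 follow the time–frequency idea of Gabor (1946). Replacing sums of large powers by their leading terms is standard in tropical geometry (Viro, 2001). The upper bound in Theorem 4.4 follows the sampling strategy of Haussler (1995), and its histogram count is the known count of regions of a tropical hyperplane arrangement (see Develin and Sturmfels, 2004).

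## 6 Conclusion

Multi-head cosine similarity expresses all relations among $N$ domains in dimension of order $\sqrt N$, with an optimal number of parameters, and no number of heads permits a smaller order. Locality and the number of distinguishable domains improve quadratically as well. Appendix B lists what remains open.

## A Detailed Proofs

### A.1 Three Lemmas

**Lemma A.1.** *Every layer satisfies $\sum_{i,j=1}^N|a_{ij}|\ge N^2/(p\min\{p,R\})$.*

*Proof.* The matrix $(a_{ij})$ is positive semidefinite with trace $N$, rank at most $pR$, and entries in $[-1,1]$. Hence $\sum|a_{ij}|\ge\sum a_{ij}^2\ge N^2/(pR)$.

For the other bound, $\|u_{ir}\|_1\ge1$ implies that some coordinate $k$ has $R^{-1}\sum_{r,i}|u_{irk}|\ge N/p$. Put $s_i=\operatorname{sign}(x_{ik})$. Since $w_r\ge0$, we have $s_iu_{irk}=|u_{irk}|$ for every $r$. By Jensen's inequality,

$$
\sum_{i,j}|a_{ij}|\ge\sum_{i,j}s_is_ja_{ij}=\frac1R\sum_r\Big\|\sum_is_iu_{ir}\Big\|^2\ge\frac1R\sum_r\Big(\sum_i|u_{irk}|\Big)^2\ge\frac{N^2}{p^2}.\qquad\square
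$$

For the constructions, group the coordinates into $K$ *slots* of equal size. Given unit vectors $\xi_{ik}$ of that size and a large number $\Lambda$, set

$$
x_i=\big(\Lambda^{kt_i}\xi_{ik}\big)_{k\in[K]},\qquad t_i=4^i. \tag{2}
$$

For a nondecreasing map $\varphi:[N]\to[K]$ and $i<j$, define

$$
G_\varphi(i,j)=\sum_{l=i}^{j-1}\big(\varphi(l+1)-\varphi(l)\big)(t_l+1-t_i).
$$

This is zero if $\varphi(i)=\varphi(j)$ and positive otherwise.

**Lemma A.2.** *For each nondecreasing $\varphi$ there are exponents $\gamma_k$ with the following property. Let $w$ have weight $z_k\Lambda^{\gamma_k}$, with $z_k>0$, on each slot $k$ in the range of $\varphi$, and weight zero elsewhere. Then for $i<j$, as $\Lambda\to\infty$,*

$$
\cos(w\odot x_i,w\odot x_j)=\Lambda^{-G_\varphi(i,j)}\Big(\frac{z_{\varphi(j)}}{z_{\varphi(i)}}\langle\xi_{i,\varphi(j)},\xi_{j,\varphi(j)}\rangle+o(1)\Big).
$$

*The error is uniform over all unit vectors $\xi$ and over $z$ in compact sets of positive vectors.*

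*Proof.* Put $\gamma_{\varphi(1)}=0$ and $\gamma_{\varphi(l+1)}=\gamma_{\varphi(l)}-(\varphi(l+1)-\varphi(l))(t_l+1)$. The lines $L_k(t)=kt+\gamma_k$ satisfy

$$
L_{\varphi(l+1)}(t)-L_{\varphi(l)}(t)=\big(\varphi(l+1)-\varphi(l)\big)(t-t_l-1).
$$

So $L_{\varphi(j)}$ is the unique highest line on $(t_{j-1}+1,\,t_j+1)$, with left endpoint $-\infty$ when $j=1$. This interval contains $t_j$, and it contains $(t_i+t_j)/2$ for every $i<j$. Therefore

$$
\|w\odot x_j\|=\Lambda^{L_{\varphi(j)}(t_j)}\big(z_{\varphi(j)}+o(1)\big),
$$

and

$$
\begin{aligned}
\langle w\odot x_i,w\odot x_j\rangle&=\sum_kz_k^2\Lambda^{2L_k((t_i+t_j)/2)}\langle\xi_{ik},\xi_{jk}\rangle\\
&=\Lambda^{L_{\varphi(j)}(t_i)+L_{\varphi(j)}(t_j)}\big(z_{\varphi(j)}^2\langle\xi_{i,\varphi(j)},\xi_{j,\varphi(j)}\rangle+o(1)\big).
\end{aligned}
$$

Divide by the two norms and use $L_{\varphi(j)}(t_i)-L_{\varphi(i)}(t_i)=-G_\varphi(i,j)$. $\square$

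When all $z_k=1$, we call $w$ *the head of $\varphi$*. Its cosine tends to $\langle\xi_{ik},\xi_{jk}\rangle$ if $\varphi(i)=\varphi(j)=k$, and to $0$ if $\varphi(i)\ne\varphi(j)$.

**Lemma A.3.** *If $\Phi:[-1,1]^D\to\mathbb R^D$ is continuous and $\|\Phi(y)-y\|_\infty\le1/2$ for all $y$, then its image contains $[-1/2,1/2]^D$.*

*Proof.* For $v\in[-1/2,1/2]^D$, the map $y\mapsto v+y-\Phi(y)$ sends the cube into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(y)=v$. $\square$

### A.2 Proof of Theorem 4.1

**Necessity.** If the adjacency matrix of a star is realized, its $N-1$ leaves are mutually unrelated. Lemma A.1 applied to the leaves gives $N-1\le p^2$.

For each $R'\le R$, the map $(x,w,\varepsilon)\mapsto(a_{ij}/\varepsilon)_{i<j}$ is smooth on an open subset of $\mathbb R^{p(N+R')+1}$. If $p(N+R)+1<D$, all these images have measure zero in $\mathbb R^D$. Some matrix with positive entries is then missed.

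**Sufficiency.** We prove the following claim.

> For every integer $q\ge1$, the outputs of layers with dimension $2\lceil N/q\rceil+32q$ and $16qN$ heads cover a neighborhood of $0\in\mathbb R^D$.

To see that this suffices, first suppose $p\ge N$. Set the diagonal of $A$ to zero. For small $\varepsilon$, the matrix $I+\varepsilon A$ is a Gram matrix of unit vectors, so one head realizes $A$. If $p<N$, take $q=\lceil4N/p\rceil\le5N/p$. Since $p\ge20\sqrt N$,

$$
2\lceil N/q\rceil+32q\le p/2+2+160N/p\le0.9p+2\le p .
$$

Also $16qN\le80N^2/p\le R$. Pad the representations with zeros and apply the claim to a small multiple of $A$.

*Step 1: the layer.* Put $n=16q$ and $m=\lceil N/q\rceil$. Domain $i$ belongs to block $c(i)=\lceil i/q\rceil$. Use (2) with $m+n$ slots of size two, and let $\xi_{ik}$ be the unit vector with angle

$$
\sigma_{c(i),k}+\theta_{i,\,k\bmod n}.
$$

The angles $\sigma$ are constants chosen in Step 4. The angles $\theta$ are variables, with base point $\theta^0_{ik}=2\pi ik/n$. Here and below $i$ is a domain index.

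For $h\in[N]$ and $b\in\{0,\dots,n-1\}$, apply Lemma A.2 to

$$
\varphi_{hb}(l)=c(l)+b+\mathbf 1\{l\ge h\}.
$$

Different blocks occupy different slots. For $c>c(h)$, give the slot of block $c$ a variable coefficient $z_{hbc}>0$. Give the other occupied slots coefficient $1$, and write $z_{hbc}=1$ for $c\le c(h)$. This defines $nN$ heads.

Let $G$ be the function $G_\varphi$ for the map $\varphi(l)=c(l)$. Then $G_{\varphi_{hb}}(i,j)$ exceeds $G(i,j)$ when $i<h\le j$, and equals it otherwise. By Lemma A.2, the rescaled outputs $F^\Lambda_{ij}=nN\Lambda^{G(i,j)}a_{ij}$ converge, locally uniformly in $(\theta,z)$, to

$$
F_{ij}(\theta,z)=\sum_{h\le i\ \text{or}\ h>j}\ \sum_{b=0}^{n-1}\frac{z_{h,b,c(j)}}{z_{h,b,c(i)}}\big\langle\xi_{i,\varphi_{hb}(j)},\xi_{j,\varphi_{hb}(j)}\big\rangle. \tag{3}
$$

We will find a zero of $F$ at which its derivative is surjective.

*Step 2: pairs in one block.* If $c(i)=c(j)$, the coefficients $z$ and the angles $\sigma$ cancel in (3). As $b$ varies, $\varphi_{hb}(j)$ covers all residues modulo $n$. Thus

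$$
F_{ij}=(N-j+i)\sum_{k=0}^{n-1}\cos(\theta_{ik}-\theta_{jk}).
$$

This vanishes at $\theta^0$ because $0<j-i<n$.

The gradients of these functions at $\theta^0$ are linearly independent. Otherwise, take the largest $j$ that occurs in a nontrivial dependence, and look at the derivatives in $\theta_{j,\cdot}$. They give a nontrivial dependence among the vectors $(\sin(2\pi(j-i)k/n))_k$. These vectors have distinct frequencies in $(0,n/2)$, so they are nonzero and orthogonal, a contradiction.

*Step 3: pairs in different blocks.* Fix $i$ and a block $c>c(i)$ with index set $J$. In (3), the terms with $h>j$ contain no variable $z$. At $\theta^0$ we therefore have

$$
(F_{ij})_{j\in J}=\sum_{b=0}^{n-1}z_{ibc}\,v_b+\big(\text{a function of the }z_{h\cdot\cdot}\text{ with }h<i\big), \tag{4}
$$

where $v_b=(\langle\xi_{i,c+b+1},\xi_{j,c+b+1}\rangle)_{j\in J}$. Suppose that

$$
\text{for every such }(i,c),\text{ the cone generated by }v_0,\dots,v_{n-1}\text{ is }\mathbb R^J. \tag{5}
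$$

Then every $y\in\mathbb R^J$ is a combination of the $v_b$ with strictly positive coefficients: write $y-\sum_bv_b$ as a nonnegative combination. We can therefore make (4) vanish successively for $i=1,2,\dots$. This gives a positive $z^0$ with $F(\theta^0,z^0)=0$.

Order the variables as $\theta,z_{1\cdot\cdot},z_{2\cdot\cdot},\dots$. Order the equations with those of Step 2 first, followed by (4) for $i=1,2,\dots$. The derivative is block triangular. Its diagonal blocks are surjective by Step 2 and (5), so it is surjective.

*Step 4: choosing $\sigma$ so that (5) holds.* We use two standard facts.

- Let $n\ge s$ independent random vectors in $\mathbb R^s$ have laws symmetric about $0$, and suppose any $s$ of them are almost surely linearly independent. Their cone differs from $\mathbb R^s$ with probability $2^{1-n}\sum_{l<s}\binom{n-1}l$ (Wendel, 1962).
- If finitely many events each have probability at most $\pi_0$, each is mutually independent of all but at most $\nu$ others, and $e\pi_0(\nu+1)\le1$, then with positive probability none occurs. This is the Lovász local lemma (Alon and Spencer, 2016).

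Choose the rows $\sigma_{c',\cdot}$ in the order $c'=m,m-1,\dots,1$. With the rows of later blocks fixed, draw the entries of row $c'$ independently and uniformly from $[0,2\pi)$. For $i$ in block $c'$ and $c>c'$, the vectors in (5) are

$$
\big(\cos(\psi_k-2\pi jk/n)\big)_{j\in J},\qquad k=c+1,\dots,c+n,
$$

where the angles $\psi_k=\sigma_{c'k}-\sigma_{ck}+2\pi ik/n$ are independent and uniform modulo $2\pi$. These vectors are independent and symmetric.

The determinant of any $|J|$ of them is a trigonometric polynomial in the corresponding $\psi_k$. Its coefficient of $\prod_ke^{\sqrt{-1}\,\psi_k}$ is $2^{-|J|}\det(\zeta^{jk})$, where $\zeta=e^{-2\pi\sqrt{-1}/n}$. The indices $j$ are consecutive and the $k$ are distinct modulo $n$, so this is a nonzero multiple of a nonzero Vandermonde determinant. The polynomial is therefore nonzero almost surely.

By the first fact, (5) fails for $(i,c)$ with probability at most

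$$
2^{1-n}(en/q)^q=2\,(16e/2^{16})^q\le2\cdot1500^{-q}.
$$

This event depends only on $\sigma_{c'k}$ for $c<k\le c+n$. It shares variables with fewer than $2nq=32q^2$ of the events for row $c'$. Since $64e\,q^2\,1500^{-q}<1$, the local lemma supplies a row for which none of them occurs.

*Step 5: exactness.* By the submersion theorem, there are $\eta>0$ and a continuous map $\Psi$ on $[-\eta,\eta]^D$, with values near $(\theta^0,z^0)$, such that $F(\Psi(y))=y$. For large $\Lambda$, the map $\Phi(y)=F^\Lambda(\Psi(\eta y))/\eta$ satisfies Lemma A.3. Fix such a $\Lambda$. The image of $F^\Lambda$ contains a neighborhood of $0$. Each $a_{ij}$ is a fixed positive multiple of $F_{ij}^\Lambda$, so the claim follows. $\square$

### A.3 Proof of Theorem 4.2

*Step 1: the representations.* A Hadamard matrix of order $q$ exists whenever $q-1$ is a prime congruent to $3$ modulo $4$ (Paley, 1933). By the prime number theorem for progressions, we can choose one, $H$, with $q=(1+o(1))\sqrt N$. Put

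$$
m=\lceil N/q\rceil,\qquad c(i)=\lceil i/q\rceil,\qquad\tau=\lceil N^{1/4}\rceil,\qquad L=\lceil\log_2N\rceil .
$$

Use (2) with slots of size one. There are $m+q+\tau$ *ordinary* slots, and the sign of domain $i$ in the $k$th of them is $H_{i\bmod q,\,k\bmod q}$. After every $\tau$th ordinary slot, insert $L+1$ *code* slots with sign vectors $s^0,\dots,s^L$. Here $s^0_i=1$. For $h\ge1$, $s^h_i$ is $+1$ or $-1$ according to the $h$th least significant binary digit of $i-1$. The dimension is

$$
m+q+O(N^{1/4}\log N)=(2+o(1))\sqrt N .
$$

*Step 2: intervals.* Fix a nonempty interval $I=[i,j]\subseteq[N]$ and $h\in\{0,\dots,L\}$. For $b\in\{0,\dots,q-1\}$, define a nondecreasing assignment as follows.

- A domain $l<i$ goes to ordinary slot $c(l)+b$.
- All of $I$ goes to one code slot of type $s^h$ lying between ordinary slots $c(i)+b$ and $c(i)+b+\tau$.
- A domain $l>j$ goes to ordinary slot $c(l)+b+\tau$.

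Average the heads of these $q$ assignments and let $\Lambda\to\infty$. Two domains outside $I$ that share a slot lie in one block, and their average vanishes by orthogonality of the rows of $H$. The off-diagonal limit $M(I,h)$ thus has entry $s^h_ls^h_{l'}$ when $l,l'\in I$, and zero otherwise.

*Step 3: single pairs.* Write $J_I=M(I,0)$, with $J_\emptyset=0$. Suppose $I$ lies in a dyadic interval $\{v2^h+1,\dots,(v+1)2^h\}$ with $1\le h\le L$. Let $I'$ and $I''$ be its intersections with the two halves. Comparing entries gives

$$
-J_I=M(I,h)+2(-J_{I'})+2(-J_{I''}).
$$

Since $J_I=0$ for singletons, induction on $h$ writes any $-J_I$ as a sum of at most $(4^L-1)/3\le4N^2/3$ matrices $M(\cdot,\cdot)$. The coordinate vector $E_{ij}\in\mathbb R^D$ satisfies

$$
E_{ij}=J_{[i,j]}-J_{[i+1,j]}-J_{[i,j-1]}+J_{[i+1,j-1]} .
$$

So each of $\pm E_{ij}$ is a sum of at most $2+8N^2/3\le4N^2$ such matrices. Padding with singleton intervals, we obtain lists $W^+_{ij}$ and $W^-_{ij}$ of exactly $4N^2q$ heads, whose average outputs tend to $\pm E_{ij}/(4N^2)$.

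*Step 4: exactness.* Let $T=32N^2D$ and $y\in[-1,1]^D$. For each pair $i<j$ and each $v\in[T]$, use the list of heads

$$
\alpha W_{ij}^++(1-\alpha)W_{ij}^-,\qquad\alpha=\min\{1,\max\{0,\ T(1+y_{ij})/2-v+1\}\}.
$$

The weights are interpolated entrywise. All these heads are admissible, since they are nonzero and no $x_i$ has a zero coordinate. The output $a(y)$ of the combined layer is continuous in $y$.

For each pair, the values $2\alpha-1$ average to $y_{ij}$ over $v$, and at most one $\alpha$ lies strictly between $0$ and $1$. The output of that one list differs from $(2\alpha-1)E_{ij}/(4N^2)$ by at most $2$ in each entry. Hence, uniformly in $y$,

$$
\|4N^2D\,a(y)-y\|_\infty\le\frac{8N^2D}{T}+o(1)=\frac14+o(1).
$$

Fix a large $\Lambda$, which also fixes the representations. By Lemma A.3, the outputs cover the cube of half-width $1/(8N^2D)\ge1/(4N^4)$. The number of heads is $DT\cdot4N^2q=O(N^9)$. $\square$

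### A.4 Proof of Theorem 4.3

(a) Since $|a_{ij}|\le1$, the hypothesis gives $\sum_j|a_{ij}|\le1+2\Delta\le3\Delta$ for every $i$. Lemma A.1 then gives $3\Delta N\ge N^2/\kappa$.

(b) Let $q$ be the largest power of two not exceeding $\min\{R,(p+1)/2\}$, and let $m=p-q+1$. Then $q\ge\min\{p,R\}/4$ and $m\ge p/2$, so $mq\ge\kappa/8$. Build $mq$ vectors by (2), with $p$ slots of size one and signs $H_{i\bmod q,\,k\bmod q}$ from a Hadamard matrix of order $q$. Use the heads of $\varphi_b(i)=\lceil i/q\rceil+b$ for $b=0,\dots,q-1$. By Lemma A.2 and orthogonality of the rows of $H$, all relations between distinct vectors tend to $0$. Take $\Lambda$ large and assign one vector to each cell. $\square$

### A.5 Proof of Theorem 4.4

**Lower bound.** Put $M=\lceil1/\delta\rceil-1$, so that $1/M>\delta$ and $M\ge1/(2\delta)$. Represent $z\in[M]^{p-1}$ by $(\Lambda^{z_1},\dots,\Lambda^{z_{p-1}},1)$. For each $k<p$ and $v\in[M]$, use the head with weight $\Lambda^{1/2-v}$ on coordinate $k$, weight $1$ on coordinate $p$, and zero elsewhere. In the limit it sends $z$ to $e_k$ if $z_k\ge v$, and to $e_p$ otherwise. Hence

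$$
1-a_{zz'}\to\frac{\|z-z'\|_1}{(p-1)M}.
$$

An $\ell_1$ ball of radius $p-1$ in $\mathbb Z^{p-1}$ contains at most $2^{p-1}\binom{2p-2}{p-1}\le8^{p-1}$ points. Greedy selection gives at least $(M/8)^{p-1}$ points at mutual distance greater than $p-1$. For large $\Lambda$, their relations are at most $1-\delta$.

**Upper bound.** Split the domains into at most $3^p$ classes according to $\operatorname{sign}(x_i)\in\{-1,0,1\}^p$. Within a class, deleting zero coordinates and flipping negative ones leaves the relations unchanged. It suffices to show that a class with positive representations in dimension $p$ has at most $2(5e/\delta)^{p-1}$ members. This bound increases with $p$, and $15e<41$. The case $p=1$ is trivial, so let $p\ge2$.

*Step 1: random labels.* Put $y_{ik}=\log(x_{ik}^2/x_{i1}^2)$. Draw a uniform head $r$ and independent standard Gumbel variables $g_k$, and set $s_k=\log w_{rk}^2+g_k$, allowing the value $-\infty$. For $y\in\mathbb R^p$, the label

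$$
\ell(y,s)=\arg\max_k\,(y_k+s_k)
$$

is almost surely unique. Define the pseudometric $\rho(y,y')=\mathbb P(\ell(y,s)\ne\ell(y',s))$. By the Gumbel-max identity, $\mathbb P(\ell(y_i,s)=k\mid r)=u_{irk}^2$. Hence

$$
1-\rho(y_i,y_j)\le\frac1R\sum_{r,k}\min\{u_{irk}^2,u_{jrk}^2\}\le a_{ij},
$$

and the $y_i$ are $\delta$-separated in $\rho$.

*Step 2: few label sequences.* Draw independent copies $s^1,\dots,s^n$, where $n=\lfloor4(p-1)/\delta\rfloor$. Let $(k_l)$ and $(k'_l)$ be the label sequences of $y_i$ and $y_j$. Adding the two inequalities that define the labels gives

$$
(y_i-y_j)_{k_l}\ge(y_i-y_j)_{k'_l},
$$

almost surely with strict inequality when $k_l\ne k_l'$. If the two sequences have the same histogram, the sums over $l$ of the two sides agree, so the sequences are equal. The number of distinct sequences is therefore at most

$$
\binom{n+p-1}{p-1}\le(5e/\delta)^{p-1}.
$$

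*Step 3: a sequence locates its domain.* Fix $M_0\ge\max_{i,k}y_{ik}$. Given the sequence $(k_l)$ of $y_i$, form a directed graph on $[p]$ with the following edges:

- $1\to k$, of length $M_0$, for each $k\ne1$;
- $k_l\to k$, of length $s^l_{k_l}-s^l_k$, for each $l$ and each $k\ne k_l$ with $s^l_k$ finite.

Every edge $k\to k'$ has length at least $y_{ik'}-y_{ik}$, so there are no negative cycles. Let $\hat y_k$ be the shortest-path distance from $1$ to $k$. The vector $\hat y$ depends on $i$ only through its label sequence. By the triangle inequality, $k_l$ maximizes $\hat y_k+s_k^l$ for every $l$.

Now perform this construction with $n+1$ draws. A shortest-path tree has $p-1$ edges, so there are at most $p-1$ draws whose deletion changes $\hat y$. For any other draw $l$, the vector computed without it still has $k_l$ as a maximizer. That maximizer is almost surely unique, because the vector is independent of $s^l$. By exchangeability, the vector computed from $n$ draws satisfies

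$$
\mathbb E\,\rho(\hat y,y_i)\le\frac{p-1}{n+1}<\frac\delta4 .
$$

By Markov's inequality, there is an outcome of the draws for which Step 2 holds and at least half of the domains satisfy $\rho(\hat y,y_i)<\delta/2$. These domains have distinct label sequences, since the $y_i$ are $\delta$-separated. The class therefore has at most $2(5e/\delta)^{p-1}$ members. $\square$

## B Limitations

The results concern what the layer can represent, and we report no experiments. The constructions use coordinates of very different magnitudes, and we do not show that gradient training finds them or that they survive limited precision. The impossibility results hold for all parameter values. Theorem 4.3 limits locality but is not a lower bound on prediction risk, since nonlocal weights can also predict well.

We have not determined the leading constant in the universal dimension, which lies between $1$ and $2$. The exponent is also open when only the signs of the relations must be reproduced. Theorem 4.2 gives dimension $O(\sqrt N)$ for that problem. For a lower bound, let $S$ be a symmetric Hadamard matrix of order $N$, and suppose $S_{ij}a_{ij}\ge0$ for all $i\ne j$. Then

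$$
\sum_{i,j}|a_{ij}|\le\operatorname{tr}(Sa)+2N\le N^{3/2}+2N,
$$

and Lemma A.1 gives only $p\ge N^{1/4}/\sqrt3$.
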